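# A Short Proof of Identification for Factorial Designs and Panel Experiments with Imperfect Compliance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Picchetti (2026) shows that a ratio of multiple differences of Horvitz-Thompson estimands identifies the mean potential outcomes of units that comply with a whole sequence of assignments. This note proves that theorem by a single cancellation. Every other unit ignores at least one assignment, and switching that assignment reverses the sign of the unit's contribution while changing nothing else. The argument needs no induction on the number of treatments, no enumeration of treatment sequences or compliance types, and no product expansion. It gives both parts of the theorem, for factorial designs and for panel experiments, under the original assumptions.

## 1 Introduction

Since Imbens and Angrist (1994), the instrumental variables (IV) ratio has been read as an average causal effect for compliers. The reason is that always-takers and never-takers behave identically under the two assignments, so they drop out of the contrast between them.

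With several treatments, however, a unit may follow some assignments and ignore others, and $K$ treatments produce $3^K$ compliance types. Picchetti (2026, Theorem 1) shows that differencing once in each assignment isolates the units that follow all of them. The proof works through the four treatment sequences for two factors. It then inducts on the number of factors, separately for the first stage and the reduced form. A second induction gives the panel version (Theorem 4 of that paper).

In this note, I prove both theorems with one short argument. Take a unit that ignores assignment $j$, and pair each assignment sequence with the one that differs from it only in position $j$. The unit has the same treatments and the same outcome under both, but the multiple difference gives them opposite signs. The unit therefore contributes zero. Every remaining unit takes exactly what it is assigned, so its contribution can be read off directly.

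The note draws on three strands of work. The first concerns factorial designs with noncompliance. Blackwell (2017) identifies the interaction of two treatments for joint compliers, and Blackwell and Pashley (2023) identify complier effects in $2^K$ designs. That noncompliers drop out of the highest-order contrast already underlies those results, and I claim no new estimand.

The second concerns complier means. Multiplying the outcome by a treatment indicator is a device of Abadie (2002). Goff (2024, Theorem 1) shows that a Wald-type ratio identifies a counterfactual mean whenever the corresponding linear combination of treatment indicators takes only the values zero and one. That condition must be verified for each selection model, and Goff studies the case of two cross-randomized treatments.

The third concerns sequential experiments. The adapted propensity score and its inverse weighting come from Bojinov and Shephard (2019) and Bojinov, Rambachan and Shephard (2021). Pham and Chen (2016, Theorem 4.2) identify the share of full compliers by expanding a product of first stages into an alternating sum, assuming compliance is independent across periods. The pairing I use instead is a sign-reversing involution, a standard tool in combinatorics (Stanley 2012, Section 2.6). These sources are cited for credit only, since the proofs below use none of their results.

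Section 2 treats factorial designs, Section 3 treats panel experiments, and Section 4 closes. The proofs are in Appendix A, and an elementary lemma on panel assignment probabilities is in Appendix B.

## 2 Factorial Designs

### 2.1 Framework and Target Parameters

There are $N$ units and $K$ binary factors. Unit $i$ has assignment $Z_{i,k}\in\{0,1\}$ and treatment $D_{i,k}\in\{0,1\}$ for factor $k$, and a real outcome $Y_i$. Potential outcomes and potential treatments are fixed, so only the assignments are random. The assumptions are numbered as in Picchetti (2026).

**Assumption 1 (No Spillovers):** Observed values equal potential values at the unit's own assignments and treatments: $D_{i,k}=D_{i,k}(Z_{i,1:K})$ and $Y_i=Y_i(D_{i,1:K},Z_{i,1:K})$.

**Assumption 2 (Exclusion):** (i) $Y_i(d_{1:K},z_{1:K})=Y_i(d_{1:K})$ and (ii) $D_{i,k}(z_{1:K})=D_{i,k}(z_k)$.

**Assumption 3 (Monotonicity):** $D_{i,k}(1)\ge D_{i,k}(0)$ for every $i$ and $k$.

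**Assumption 4 (Individualistic Assignment):** Each $Z_{i,k}$ is independent of the collection of all other assignments.[^1]

Fix a block of factors $S=\{k-p,\dots,k\}$, and write $Z_{i,S}$ and $D_{i,S}$ for the assignments and treatments in it. Let $\mathcal G=\mathcal F_{1:N,-S}$ be the information in the potential quantities and the assignments outside $S$. For $\mathbf z,\mathbf d\in\{0,1\}^S$, set

$$
D_i(\mathbf z)=\big(D_{i,j}(z_j)\big)_{j\in S},\qquad y_i(\mathbf d)=Y_i(d^{obs}_{i,-S},\mathbf d),
$$

where $d^{obs}_{i,-S}$ denotes the realized treatments outside the block.

The compliers for the block form the set

$$
C_S=\{i:\ D_{i,j}(1)>D_{i,j}(0)\text{ for all }j\in S\}.
$$

The targets are the local response function and the local causal effects,

$$
m_S(\mathbf d)=\frac1{|C_S|}\sum_{i\in C_S}y_i(\mathbf d),\qquad \overline\tau_{C_S}(\mathbf d,\tilde{\mathbf d})=m_S(\mathbf d)-m_S(\tilde{\mathbf d}). \tag{1}
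$$

Throughout, $C_S$ is nonempty, as it must be for these parameters to exist.

[^1]: This is the assumption as Picchetti (2026) describes it in words. The formula displayed there conditions only on $Z_{-i,k}$ and $Z_{i,-k}$. Under that formula alone, the proof below is unchanged if the term for unit $i$ is conditioned on its own outside assignments $Z_{i,-S}$.

### 2.2 Identification

Let $\pi_{i,S}(\mathbf z)=\mathbb P(Z_{i,S}=\mathbf z)$.

**Assumption 5 (Common Support):** There are constants $0<C^L<C^U<1$ with $C^L<\pi_{i,S}(\mathbf z)<C^U$ for every $i$ and $\mathbf z$.

The multiple difference subtracts the value at $z_j=0$ from the value at $z_j=1$, once for each $j\in S$. A sequence $\mathbf z$ thus receives one minus sign for each of its zeros.

**Definition ($\Delta_{HT}$):** Let $s(\mathbf z)=(-1)^{\#\{j\in S:\,z_j=0\}}$. For unit-level variables $R_1,\dots,R_N$,

$$
\Delta_{HT}(R)=\sum_{\mathbf z\in\{0,1\}^S}s(\mathbf z)\;\mathbb E\left[\frac1N\sum_{i=1}^N\frac{R_i\,\mathbf 1\{Z_{i,S}=\mathbf z\}}{\pi_{i,S}(\mathbf z)}\;\middle|\;\mathcal G\right]. \tag{2}
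$$

This is the operator $\Delta^{p+1}_{HT}$ of Picchetti (2026), written out. It is the usual Horvitz-Thompson contrast for $p=0$ and a difference-in-differences for $p=1$.

**Theorem 1** (Picchetti 2026, Theorem 1). *Let Assumptions 1-5 hold. For a single factor, $S=\{k\}$,*

$$
\frac{\Delta_{HT}(Y)}{\Delta_{HT}(D_k)}=\overline\tau_{C_k}(1,0).
$$

*For every block $S=\{k-p,\dots,k\}$ and every $\mathbf d\in\{0,1\}^{S}$,*

$$
\frac{\Delta_{HT}\big(Y\,\mathbf 1\{D_S=\mathbf d\}\big)}{\Delta_{HT}\big(\mathbf 1\{D_S=\mathbf d\}\big)}=m_S(\mathbf d).
$$

To see the cancellation with two factors, take a unit that never takes the first treatment and complies with the second. Under the assignments $(1,1),(0,1),(1,0),(0,0)$, it contributes

$$
y_i(0,1)-y_i(0,1)-y_i(0,0)+y_i(0,0)=0 .
$$

Its compliance with the second factor played no role. This is why the proof never has to classify the noncompliers.

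Another natural way to shorten the original proof follows the product expansion of Pham and Chen (2016). One factors $\mathbf 1\{D_i(\mathbf z)=\mathbf d\}$ across coordinates, exchanges sum and product, and evaluates each factor by compliance type and by the value of $d_j$. The pairing removes these steps, and it handles $Y$ itself as easily as $Y\mathbf 1\{D_S=\mathbf d\}$.

The pairing also uses less structure. Within the block, it needs only that each unit either follows every assignment or ignores at least one. For example, a unit with $D_i(z_1,z_2,z_3)=(0,z_2z_3,z_2z_3)$ violates Assumption 2 (ii), and its indicator of taking no treatment, $1-z_2z_3$, does not factor. It still cancels, because it ignores $z_1$.

## 3 Panel Experiments

### 3.1 Framework and Assumptions

Now each unit has a binary assignment $Z_{i,t}$, a binary treatment $D_{i,t}$ and an outcome $Y_{i,t}$ in periods $t=1,\dots,T$. Potential quantities are again fixed. Let $\mathcal F_{1:N,1:t}$ record them together with all assignments through period $t$.

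**Assumption 6 (No Spillovers or Anticipation):** $D_{i,t}=D_{i,t}(Z_{i,1:t})$ and $Y_{i,t}=Y_{i,t}(D_{i,1:t},Z_{i,1:t})$.

**Assumption 7 (Exclusion):** (i) $Y_{i,t}(d_{1:t},z_{1:t})=Y_{i,t}(d_{1:t})$ and (ii) $D_{i,t}(z_{1:t})=D_{i,t}(z_t)$.

**Assumption 8 (Monotonicity):** $D_{i,t}(1)\ge D_{i,t}(0)$ for every $i$ and $t$.

**Assumption 9 (Individualistic Sequential Assignment):** The law of $Z_{i,t}$ given $Z_{-i,t}$ and $\mathcal F_{1:N,1:t-1}$ depends only on the past assignments, treatments and outcomes of unit $i$.

Fix $0\le p<t$, and set

$$
S=\{t-p,\dots,t\},\qquad \mathcal G=\mathcal F_{1:N,1:t-p-1},\qquad y_i(\mathbf d)=Y_{i,t}(d^{obs}_{i,1:t-p-1},\mathbf d).
$$

The adapted propensity score conditions on the unit's assignments before the block and on its potential quantities along the path. Since the latter are fixed, the score is

$$
\pi_{i,S}(\mathbf z)=\mathbb P(Z_{i,S}=\mathbf z\mid Z_{i,1:t-p-1}).
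$$

**Assumption 10 (Common Support):** These scores satisfy the bounds of Assumption 5.

Define $D_i(\mathbf z)$, $C_S$, the targets (1) and the operator (2) as before, using these objects. Then $m_S$ is the local lag-$p$ response function, and $\overline\tau_{C_S}$ is the local lag-$p$ dynamic causal effect.

### 3.2 Identification

**Theorem 2** (Picchetti 2026, Theorem 4). *Let Assumptions 6-10 hold. For $p=0$,*

$$
\frac{\Delta_{HT}(Y_t)}{\Delta_{HT}(D_t)}=\overline\tau_{C_t}(1,0).
$$

*For every $0\le p<t$ and every $\mathbf d\in\{0,1\}^{S}$,*

$$
\frac{\Delta_{HT}\big(Y_t\,\mathbf 1\{D_S=\mathbf d\}\big)}{\Delta_{HT}\big(\mathbf 1\{D_S=\mathbf d\}\big)}=m_S(\mathbf d).
$$

Assignments may respond to past outcomes, so two paired paths can have very different probabilities. Inverse weighting removes those probabilities before the paths are paired, and the argument for factorial designs then applies unchanged.

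## 4 Conclusion

Both identification theorems follow from the fact that a multiple difference vanishes on any function that ignores one of its arguments. Treatment exclusion and monotonicity make every noncomplier's response a function of this kind, and the design only supplies the weights. The large-sample results of Picchetti (2026) are separate statements and are not treated here.

## Appendix A - Main Proofs

### Proof of Theorem 1

By Assumptions 1 and 2, treatments outside $S$ depend only on assignments outside $S$, so the function $y_i(\cdot)$ is known given $\mathcal G$. Assumptions 1, 2, 4 and 5 also give

$$
D_{i,S}=D_i(Z_{i,S}),\qquad Y_i=y_i(D_{i,S}),\qquad \mathbb P(Z_{i,S}=\mathbf z\mid\mathcal G)=\pi_{i,S}(\mathbf z)>0. \tag{3}
$$

Let $R_i=g_i(D_{i,S})$, where $g_i$ is any function known given $\mathcal G$. I claim that

$$
\Delta_{HT}(R)=\frac1N\sum_{i=1}^N\sum_{\mathbf z}s(\mathbf z)\,g_i\big(D_i(\mathbf z)\big)=\frac1N\sum_{i\in C_S}\sum_{\mathbf z}s(\mathbf z)\,g_i(\mathbf z). \tag{4}
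$$

The first equality holds because $R_i=g_i(D_i(\mathbf z))$ on the event $\{Z_{i,S}=\mathbf z\}$, whose conditional probability cancels the denominator in (2).

For the second, if $i\in C_S$, then $D_i(\mathbf z)=\mathbf z$. If $i\notin C_S$, monotonicity gives some $j\in S$ with $D_{i,j}(0)=D_{i,j}(1)$. Switching $z_j$ then leaves $D_i(\mathbf z)$ unchanged and reverses $s(\mathbf z)$, so the terms of unit $i$ cancel in pairs. This proves (4).

For the first statement, let $S=\{k\}$ and apply (4) to $g_i(x)=y_i(x)$ and to $g_i(x)=x$:

$$
\Delta_{HT}(Y)=\frac1N\sum_{i\in C_k}\big(y_i(1)-y_i(0)\big),\qquad \Delta_{HT}(D_k)=\frac{|C_k|}{N}.
$$

For the second statement, apply (4) to $g_i(\mathbf x)=y_i(\mathbf x)\mathbf 1\{\mathbf x=\mathbf d\}$ and to $g_i(\mathbf x)=\mathbf 1\{\mathbf x=\mathbf d\}$. Only the term $\mathbf z=\mathbf d$ remains:

$$
\Delta_{HT}\big(Y\mathbf 1\{D_S=\mathbf d\}\big)=\frac{s(\mathbf d)}N\sum_{i\in C_S}y_i(\mathbf d),\qquad \Delta_{HT}\big(\mathbf 1\{D_S=\mathbf d\}\big)=\frac{s(\mathbf d)}{N}\,|C_S|.
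$$

Taking ratios gives both statements. ∎

### Proof of Theorem 2

By Assumptions 6 and 7, treatments before period $t-p$ depend only on assignments before that period, so $y_i(\cdot)$ is known given $\mathcal G$. The same assumptions give the first two equalities in (3), with $Y_{i,t}$ in place of $Y_i$. Lemma 1 and Assumption 10 give the last part of (3). The rest of the proof of Theorem 1 uses only these facts and monotonicity, which is Assumption 8, so it applies word for word. ∎

## Appendix B - Auxiliary Lemma

**Lemma 1.** *In the panel setting, Assumptions 6 and 9 imply $\mathbb P(Z_{i,S}=\mathbf z\mid\mathcal G)=\pi_{i,S}(\mathbf z)$.*

### Proof of Lemma 1

By Assumption 6, a unit's past treatments and outcomes are fixed functions of its past assignments. Averaging Assumption 9 over $Z_{-i,r}$ therefore gives

$$
\mathbb P(Z_{i,r}=z\mid\mathcal F_{1:N,1:r-1})=e_{i,r}(z\mid Z_{i,1:r-1})
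$$

for a nonrandom function $e_{i,r}$. By the chain rule,

$$
\mathbb P(Z_{i,S}=\mathbf z\mid\mathcal G)=\prod_{r=t-p}^{t}e_{i,r}\big(z_r\mid Z_{i,1:t-p-1},\,z_{t-p:r-1}\big).
$$

The right side is a function of $Z_{i,1:t-p-1}$ alone. By iterated expectations it equals $\mathbb P(Z_{i,S}=\mathbf z\mid Z_{i,1:t-p-1})=\pi_{i,S}(\mathbf z)$. ∎
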